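# On the faces of affine preimages and cone-LP's: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Pataki's 1994 report on cone-LP's: if $S$ is a convex set and $A$ an affine map, then the faces of $A^{-1}(S)$, the empty one included, are exactly the preimages of the faces of $S$. The proof uses only the definitions and two identities between convex combinations. It needs no relative interiors, separation or preorders, and it is valid in any real vector space. For completeness we also treat the applications to cone-LP's and to extreme solutions of semi-definite programs, correcting one statement of the report on eigenvalue multiplicities.

## 1 Introduction

Let $K$ be a convex cone in a Euclidean space, $K^*$ its dual cone, and $M$ a matrix with $m$ rows. The feasible sets of the cone-LP's

$$\max\{cx : x\in K,\ Mx=b\} \tag{P}$$

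and

$$\min\{yb : yM-c\in K^*\} \tag{D}$$

are both preimages of convex sets under affine maps. The main result of [Pat94], its Theorem 2.1, describes the faces of such a preimage when the convex set is closed and the spaces are finite-dimensional. An equivalent form says that a face of an intersection of two convex sets is an intersection of faces. This form goes back to Dubins [Dub62].

We know of three kinds of proof.

- The proof in [Pat94] and the shorter one in [LRS22, Proposition 2.2] rest on the theory of relative interiors and minimal faces in [Roc70, Sections 6 and 18].
- A more elementary route finds a relative interior point of the face and shows that this point generates the face. It then applies Alfsen's formula for the face generated by a point [Alf71, p. 121]; see [Wei25, Corollary 5.9]. The formula has its own proof, with one computation for convexity and another for the segment property [HKW26, Proposition 2.2].
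- Scott [Sco26, Theorem 6.2] proved the intersection form in arbitrary real vector spaces, where a relative interior point need not exist. This answered [Wei25, Open Problem 5.10]. He represents generated faces as sets of minima of preorders and then intersects the preorders.

In this article we fix a *weight* instead of a point of the face. Each weight gives a convex set whose preimage is already the given face. A single identity then shows both that these sets are nested and that their union has the segment property. Thus no interior point has to be found and no description of generated faces has to be established first. The proof cites no other result.

Neither the generality nor the face we construct is new. For a single point, our sets are the dilates in Alfsen's formula. Their union is the face generated by a convex subset, as in [Dub62] and [Wei25, Theorem 7.2]. Our contribution is the shorter argument.

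Section 2 contains the whole proof. Sections 3 and 4 give the applications made in [Pat94]. The arguments there are standard (see [Bar95], [Pat98]), and we do not claim to simplify them.

**Notation**

A *face* of a convex set $C$ is a convex subset $F$, possibly empty, with the *segment property*: if $y,z\in C$, $0<\alpha<1$ and $\alpha y+(1-\alpha)z\in F$, then $y\in F$. By symmetry, $z\in F$ as well. A point $x$ is *extreme* if $\{x\}$ is a face.

The space $\mathcal S^{n\times n}$ of real symmetric $n$ by $n$ matrices has dimension $d_n=n(n+1)/2$. We write $X\succeq0$ if $X$ is positive semi-definite, and $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ for the eigenvalues of $X$.

## 2 A result in convex analysis

Let $A$ be an affine map between real vector spaces, let $S$ be a convex subset of the target space, and put $C=A^{-1}(S)$.

**Theorem 2.1** *The faces of $C$ are exactly the sets $A^{-1}(G)$, where $G$ is a face of $S$.*

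Given a face $F$ of $C$ and a weight $0<\alpha<1$, define

$$G_\alpha=\{s\in S:\ \alpha s+(1-\alpha)t\in A(F)\ \text{ for some } t\in S\}.$$

This set is convex, being the projection of a convex set of pairs $(s,t)$. We record two observations.

**Lemma 2.2** $A^{-1}(G_\alpha)=F$.

**Proof** If $y\in F$, the choice $t=A(y)$ shows that $A(y)\in G_\alpha$.

Conversely, let $A(y)\in G_\alpha$, say $A(x)=\alpha A(y)+(1-\alpha)t$ with $x\in F$ and $t\in S$. Define $z$ by

$$x=\alpha y+(1-\alpha)z.$$

Applying $A$ gives $A(z)=t$. So $y,z\in C$, and $y\in F$ because $F$ is a face. □

**Lemma 2.3** *If $s,s'\in S$, $0<\beta<1$ and $\beta s+(1-\beta)s'\in G_\alpha$, then $s\in G_{\alpha\beta}$.*

**Proof** For some $t\in S$, the set $A(F)$ contains the point

$$\alpha\big(\beta s+(1-\beta)s'\big)+(1-\alpha)t=\alpha\beta\,s+(1-\alpha\beta)\,t'.$$

Here $t'$ is a convex combination of $s'$ and $t$, so $t'\in S$. □

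**Proof of Theorem 2.1** Let $F$ be a face of $C$, and put $G=\bigcup_{0<\alpha<1}G_\alpha$. Lemma 2.3 with $s'=s$ shows that the convex sets $G_\alpha$ are nested, so $G$ is convex. With arbitrary $s'$ it gives the segment property. Hence $G$ is a face of $S$, and $A^{-1}(G)=F$ by Lemma 2.2.

Conversely, let $G$ be a face of $S$. Since $A$ preserves convex combinations and maps $C$ into $S$, the set $A^{-1}(G)\subseteq C$ inherits convexity and the segment property from $G$. □

Any face of $S$ containing $A(F)$ contains every $G_\alpha$, by the segment property. So the face constructed above is the smallest possible, and it is the same face as the one used in [Pat94].

**Corollary 2.4** *For convex sets $C_1,C_2$ in a real vector space, the faces of $C_1\cap C_2$ are exactly the sets $F_1\cap F_2$, where $F_i$ is a face of $C_i$.*

**Proof** Apply Theorem 2.1 with $A(x)=(x,x)$ and $S=C_1\times C_2$. It remains to see that the faces of $S$ are the products of faces. Such products are faces by definition.

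Let $G$ be a nonempty face of $S$. If $(u,v),(u',v')\in G$, their midpoint is also the midpoint of $(u,v')$ and $(u',v)$, so $(u,v')\in G$. Thus $G$ is the product of its two projections. These are convex, and holding one coordinate fixed gives the segment property in the other. □

## 3 Cone-LP's and semi-definite programs

**Theorem 3.1**

1. *The faces of the feasible set of (P) are the sets $\{x\in G: Mx=b\}$, where $G$ is a face of $K$.*
2. *The faces of the feasible set of (D) are the sets $\{y: yM-c\in G\}$, where $G$ is a face of $K^*$.*

**Proof** Use Theorem 2.1. For the first part take $A(x)=(x,Mx-b)$ and $S=K\times\{0\}$. For the second take $A(y)=yM-c$ and $S=K^*$. □

The rank bounds for semi-definite programs follow from the usual perturbation argument, which we state so that it also covers Section 4.

**Lemma 3.2** *Let $E$ be a real affine space of finite dimension $p$, and let $B_1,\dots,B_q:E\to\mathcal S^{n\times n}$ be affine. Let $x$ be an extreme point of $\{u\in E: B_i(u)\succeq0 \text{ for all } i\}$, and put $r_i=\operatorname{rank}B_i(x)$. Then*

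$$p\le\sum_{i=1}^q\,(d_n-d_{r_i}).$$

**Proof** Write $B_i(x)=U_iU_i^T$, where $U_i$ has $r_i$ independent columns. The matrices $U_i\Delta U_i^T$ with $\Delta$ symmetric form a subspace of dimension $d_{r_i}$. Requiring $B_i(x+h)-B_i(x)$ to lie in this subspace imposes $d_n-d_{r_i}$ homogeneous linear equations on $h$.

If the inequality fails, these equations have a common solution $h\ne0$. Then, for suitable symmetric $\Delta_i$ and small $\epsilon>0$,

$$B_i(x\pm\epsilon h)=U_i(I\pm\epsilon\Delta_i)U_i^T\succeq0\quad\text{for all } i,$$

so $x$ is not extreme. □

**Theorem 3.3** *Let $K=K^*$ be the positive semi-definite cone in $\mathcal S^{n\times n}$.*

1. *If $X$ is an extreme feasible point of (P) and has rank $r$, then $d_r\le m$.*
2. *If $y$ is an extreme feasible point of (D) and $yM-c$ has rank $r$, then $d_r\le d_n-m$.*

**Proof** Use Lemma 3.2 with $q=1$. In the first part, $E=\{X:MX=b\}$ has dimension at least $d_n-m$, and $B_1(X)=X$. In the second, $E=\mathbb R^m$ and $B_1(y)=yM-c$. □

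## 4 Eigenvalue multiplicities

Let $X(y)=A_0+y_1A_1+\dots+y_mA_m$, with all $A_i\in\mathcal S^{n\times n}$. Minimizing $\lambda_1(X(y))$ amounts to minimizing $z$ subject to $zI-X(y)\succeq0$. At an optimal extreme point, Theorem 3.3 shows that $\lambda_1(X(y))$ has multiplicity $n-r$ with $d_r\le d_n-m-1$.

For the sum of the $k$ largest eigenvalues, where $1\le k<n$, the program considered in [Pat94] is

$$\min\{kz+\operatorname{tr}V:\ V\succeq0,\ \ W:=zI+V-X(y)\succeq0\}. \tag{4.1}$$

**Theorem 4.1** *Let $(z,y,V)$ be optimal for (4.1) and extreme in its feasible set. Suppose that exactly $l$ eigenvalues of $X(y)$ lie above $z$ and exactly $j$ lie below, so that $n-l-j$ equal $z$. Then*

$$l\le k,\qquad j\le n-k,\qquad d_l+d_j\le d_n-m-1.$$

**Proof** Work in an orthonormal eigenbasis of $X(y)$, and write $\lambda_i$ for its eigenvalues. Feasibility gives $v_{ii}\ge\max(\lambda_i-z,0)$. The diagonal matrix with these lower bounds as entries is feasible, so optimality forces equality.

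Hence, for each $i$, one of $V$ and $W$ has a zero $i$-th diagonal entry, and therefore a zero $i$-th row. The two matrices agree off the diagonal, so both are diagonal. Their ranks are then $l$ and $j$. Lemma 3.2 with $q=2$ and $p=d_n+m+1$ gives the last inequality.

Finally, $z$ minimizes the function $\zeta\mapsto k\zeta+\sum_i\max(\lambda_i-\zeta,0)$. Its right derivative at $z$ is $k-l$ and its left derivative is $k-(n-j)$. This gives the first two inequalities. □

**Remark 4.2** Theorem 4.3 of [Pat94] asserts such a bound for the multiplicity of $\lambda_k(X(y))$, rather than that of $z$. In that form it can fail.

Take $n=5$, $k=1$, $m=9$ and $X(y)=\operatorname{diag}(1,B(y))$, where $B$ is a linear bijection onto the traceless symmetric $4$ by $4$ matrices. The point $(0,0,e_1e_1^T)$ is optimal, since $z+\operatorname{tr}V\ge z+v_{11}\ge1$ on the feasible set.

It is also extreme. On a feasible segment having it as an inner point, $W=0$ and $V$ is a multiple of $e_1e_1^T$. So $B(y)=zI$, which forces $z=0$, $y=0$ and $V=e_1e_1^T$.

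The eigenvalue $\lambda_1=1$ is simple. However, $l\le1$ and $d_l+d_j\le5$ imply $n-l-j\ge2$. This remark concerns only the 1994 report, and it does not affect the report's main theorem.
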